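# Existence and Nonexistence of Exactly Unbiased Estimators for Partial Derivatives of a Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bias is usually regarded as unavoidable when a smooth function is estimated at a point. We show that it can be removed completely in a heteroscedastic model with known mean, known design density and a known bounded error law, provided that the nonzero errors have finite negative moments of all orders. A fixed number of observations then gives an exactly unbiased estimator of a partial derivative of the variance function, for all positive Hölder variance functions for which that derivative is Hölder. Moreover, any integrable estimator can be made unbiased while keeping its strong convergence rate and, up to exponentially small terms, at most doubling its mean absolute error. When the scale is known and the mean is estimated, the same holds for every known bounded error law. In contrast, no unbiased estimator of the variance function or its derivatives exists when the error density is unimodal about zero.

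**Keywords:** unbiased estimation; partial derivative; variance function; mean absolute error; Phragmén–Lindelöf principle

**MSC:** 62G05; 62G08; 62G20; 30D15

## 1. Introduction

We work in the heteroscedastic regression model

$$Y_i=g(X_i)+f(X_i)U_i,\qquad i=1,\dots,n. \tag{1}$$

The pairs $(X_i,U_i)$ are independent copies of $(X,U)$. The vector $X$ has a density $h$ on $[a,b]^d$, and $U$ is independent of $X$ with mean zero and variance one. The target is the derivative $\partial^m r(x)$ of the variance function $r=f^2$, where $m=(m_1,\dots,m_d)\in\mathbb N^d$ and $|m|=m_1+\dots+m_d$. The case $m=0$ is included.

Research on this model has concentrated on convergence rates. Fan and Yao [2] study residual-based estimators. Wang et al. [3] and Shen et al. [4] find minimax rates for fixed and random designs, and [5,6] treat a constant variance under rough designs. Kou and Zhang [1] assume that $g$ and $h$ are known and that $Y$ is bounded, and obtain the strong uniform rate of a wavelet estimator of $\partial^m r$. They also describe their estimator as unbiased. What they prove is that its coefficients are unbiased, so its mean is a wavelet projection of $\partial^m r$. This suggests the question answered here. *Is there an estimator whose mean is $\partial^m r(x)$ itself, and can it keep the rate of [1]?*

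Earlier work points to a negative answer. Rosenblatt [7] rules out unbiased density estimators, and Bickel and Lehmann [8] give a general obstruction in convex models. Doss and Sethuraman [9] show that, when no unbiased estimator exists, vanishing bias forces the variance to diverge. Liu and Brown [10] exclude unbiased estimators with locally bounded variance in singular problems, which include nonparametric regression. Low [11] and Derumigny and Schmidt-Hieber [12] quantify the trade-off between bias and variance, and [12] also studies mean absolute deviation in Gaussian white noise. On the positive side, the telescoping methods of Rychlik [13], McLeish [14] and Rhee and Glynn [15] remove bias using a random and unbounded amount of sampling. Andrews and Armstrong [16] find an unbiased estimator with infinite variance in a parametric problem.

These results do not decide whether an integrable unbiased estimator exists in (1) for a fixed sample size. We prove the following, with $h$ and the law of $U$ known.

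- Suppose that $g$ is known, $U$ is bounded, and $\mathbb E[|U|^{-k};U\ne0]<\infty$ for all $k$. Then $4\prod_l(m_l+1)$ observations give an unbiased estimator of $\partial^m r(x)$, for all positive $r$ such that $r$ and $\partial^m r$ are Hölder. The same number of extra observations removes the bias of any integrable estimator (Theorem 1).
- If instead $f$ is known, continuous and positive, the same holds for $\partial^m g(x)$ under every bounded error law (Theorem 2).
- In the first result, neither condition on $U$ can simply be dropped, and neither can the knowledge of $h$ or of the error law (Theorem 3). For bounded symmetric errors such that $\ln|U|$ has a log-concave density, the moment condition is necessary and sufficient (Corollary 2).

We know of no earlier fixed-sample estimator that is unbiased for a point value over a Hölder class in a noisy regression with continuous design. Three ingredients are borrowed: telescoping from [13–15], duality for unbiased estimation from Barankin [17], and close pairs of design points as in [4]. The new step is Lemma 2, which shows that two noisy observations at nearby points can imitate one noiseless observation in $L^1$ without introducing bias.

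Section 2 lists the hypotheses and defines the estimator. Section 3 contains three lemmas, and Section 4 states and proves the main results.

## 2. Unbiased Estimator

We use the following hypotheses.

**H1:** The density $h$ is known, and $0<c_1\le h\le c_2$ on $[a,b]^d$.

**H2:** The law of $U$ is known, and $U$ is bounded.

**H3:** The function $g$ is known.

**H4:** $\mathbb E[|U|^{-k};U\ne0]<\infty$ for every $k\ge1$.

Hypotheses H1 and H3 and the boundedness of $U$ come from the setting of [1]. Knowledge of the error law and H4 are additional, and we assume independence where [1] speaks of uncorrelatedness. Hypothesis H4 holds for every finitely supported law and every law that puts no mass near zero. In particular, it allows infinitely differentiable densities with finite Fisher information.

Estimation takes place on a closed cube $D\subseteq[a,b]^d$. To simplify notation we take $D=[0,1]^d$; other cubes are treated by translation and dilation. We write $\|x\|=\max_l|x_l|$, and $A\lesssim B$ means $A\le cB$ for a constant $c$. An *unbiased* estimator is always required to be integrable under each law considered.

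For $L=1,2,\dots$, let $\mathcal H_L$ consist of the measurable functions $v$ on $[a,b]^d$ whose derivatives $\partial^\mu v$, $0\le\mu\le m$, are continuous on $D$ and which satisfy

$$|v(x)|\le L,\qquad |v(x)-v(y)|+|\partial^m v(x)-\partial^m v(y)|\le L\|x-y\|^{1/L}\qquad(x,y\in D).$$

Let $\mathcal R_L$ consist of the nonnegative $r\in\mathcal H_L$ with $r\ge1/L$ on $D$. Both classes increase with $L$. Put $\mathcal H=\bigcup_L\mathcal H_L$ and $\mathcal R=\bigcup_L\mathcal R_L$. Thus membership in $\mathcal R$ involves no known exponent, radius or lower bound. No regularity is required outside $D$, so $r$ may vanish on the boundary of $[a,b]^d$, as in [1], when $D$ is an interior cube.

The wavelet estimator of [1] at level $j_*$ is

$$\hat\theta^{\,w}_n(x)=(-1)^{|m|}\sum_k\Big[\frac1n\sum_{i=1}^n\frac{Y_i^2}{h(X_i)}\partial^m\Phi_{j_*,k}(X_i)-\int_{[a,b]^d} g^2\,\partial^m\Phi_{j_*,k}\Big]\Phi_{j_*,k}(x),$$

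where $\Phi$ is a sufficiently regular compactly supported scaling function. Suppose that $g$ and $Y$ are bounded, that $\partial^\mu r$ vanishes on the boundary of $[a,b]^d$ for $\mu\le m$, that $\partial^m r$ lies in the Hölder space $H^s(\mathbb R^d)$, and that $2^{j_*d}\lesssim n/\ln n$. Theorem 1 of [1], together with the bias bound in its proof, gives

$$\sup_x|\hat\theta^{\,w}_n(x)-\partial^m r(x)|=O_{a.s.}\Big(\sqrt{\tfrac{\ln n}{n}}\,2^{j_*(d/2+|m|)}+2^{-j_*s}\Big), \tag{2}$$

$$\sup_x\mathbb E|\hat\theta^{\,w}_n(x)-\partial^m r(x)|\lesssim n^{-1/2}\,2^{j_*(d/2+|m|)}+2^{-j_*s}. \tag{3}$$

We now define the unbiased estimator. Put $N=\prod_{l=1}^d(m_l+1)$ and let $n\ge4N$. Let $\hat\theta_n$ be any preliminary estimator computed from the first $n-4N$ observations; the choice $\hat\theta_n=0$ is allowed. Split the remaining observations into two blocks of size $2N$. Lemma 3 below supplies statistics $S_j(x),T_j(x)$, $j\ge1$, of one such block. Compute them from the first block, and write $S_j'(x),T_j'(x)$ for the same statistics of the second block. Set

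$$\tilde\theta_n(x)=\big(1-S_n(x)\big)\hat\theta_n(x)+T_n(x)+\sum_{j\ge n}\Big(S_j(x)T'_{j+1}(x)-T_j(x)S'_{j+1}(x)\Big). \tag{4}$$

Here and below, a series or integral in the definition of a statistic is set to zero where it does not converge absolutely.

## 3. Three Lemmas

The first lemma is analytic. It uses three classical facts [18].

- A function holomorphic and of exponential type in a quadrant, continuous on its closure and bounded by $1$ on its edges, is bounded by $1$ inside.
- An entire function of exponential type zero that is bounded on $\mathbb R$ is constant.
- If $G$ is bounded and holomorphic in a half-plane and continuous on its closure, then $\ln|G|$ is at most the Poisson integral of its boundary values.

We write $\mathrm i$ for the imaginary unit and $\|\alpha\|$ for the total variation of a measure $\alpha$.

**Lemma 1.** *Let $\mu$ be a positive measure on $(-\infty,0]$ of mass at most one whose support contains $0$. Suppose that $G(z)=\int e^{zt}\mu(dt)$ converges absolutely for all $z\in\mathbb C$. For any $\xi,\gamma>0$ there are $\kappa>0$ and complex measures $\alpha,\beta$ on $\mathbb R$ with $\|\alpha\|+\|\beta\|\le\gamma$ such that*

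$$e^{\xi\Delta}-1=\int e^{u\Delta-\kappa|u|^{3/2}}\alpha(du)+\int e^{\mathrm iy\Delta}|G(\mathrm iy)|\,\beta(dy)\qquad\text{for all }\Delta\in\mathbb R. \tag{5}$$

**Proof.** Let $\mathcal F_\kappa$ be the set of entire functions $F$ of exponential type such that

$$|F(u)|\le e^{\kappa|u|^{3/2}},\qquad|F(\mathrm iy)G(\mathrm iy)|\le1\qquad(u,y\in\mathbb R).$$

Since $|G(-\mathrm iy)|=|G(\mathrm iy)|$, this set is invariant under $F(z)\mapsto F(-z)$. On $\operatorname{Re}z\ge0$ we have $|G|\le1$, so $V=-\ln|G|$ is nonnegative there. On the positive axis $V$ is nondecreasing. Also $V(R)=o(R)$ as $R\to\infty$, because $G(R)\ge e^{-\epsilon R}\mu([-\epsilon,0])$ for every $\epsilon>0$.

*Step 1: a growth bound.* Let $F\in\mathcal F_\kappa$. In the quadrant $0\le\pm\arg z\le\pi/2$ consider

$$F(z)G(z)\exp\{-3\kappa(e^{\mp \mathrm i\pi/4}z)^{3/2}\}.$$

Since $3\cos(3\pi/8)>1$, the last factor has modulus at most $e^{-\kappa|z|^{3/2}}$. The product is therefore of exponential type and bounded by $1$ on both edges, hence inside. Applying this to $F(-z)$ as well gives

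$$\ln|F(\pm z)|\le3\kappa|z|^{3/2}+V(z),\qquad\operatorname{Re}z\ge0.$$

For $0\le u\le R$, the Poisson inequality for $G$ in the half-plane $\operatorname{Re}z>u$ yields

$$\frac1{2\pi R}\int_{-R}^RV(u+\mathrm iy)\,dy\le\frac1\pi\int_{\mathbb R}\frac{R\,V(u+\mathrm iy)}{R^2+y^2}\,dy\le V(u+R)\le V(2R).$$

So the integral of $V$ over $[0,R]\times[-R,R]$ is at most $2\pi R^2V(2R)$. If $|z|\le R/2$, the disc of radius $R/2$ about $z$ lies in the disc of radius $R$ about $0$. The subharmonic function $\ln|F|$ is at most its average over the smaller disc. Therefore

$$\ln|F(z)|\le3\kappa R^{3/2}+16V(2R),\qquad|z|\le R/2. \tag{6}$$

*Step 2: choice of $\kappa$.* Let $F_k\in\mathcal F_{\kappa_k}$ with $\kappa_k\to0$. By (6) and Montel's theorem, a subsequence converges locally uniformly to an entire function $F$. The limit is bounded by $1$ on $\mathbb R$, and $\ln|F(z)|\le16V(4|z|)=o(|z|)$. Hence $F$ is constant. It follows that, for some $\kappa>0$,

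$$|F(\xi)-F(0)|\le\gamma\qquad\text{for all }F\in\mathcal F_\kappa. \tag{7}$$

*Step 3: duality.* For complex $\varphi\in C_c^\infty(\mathbb R)$, the function $F_\varphi(z)=\int e^{z\Delta}\varphi(\Delta)\,d\Delta$ is entire of exponential type. The pairs

$$\big(u\mapsto F_\varphi(u)e^{-\kappa|u|^{3/2}},\quad y\mapsto F_\varphi(\mathrm iy)|G(\mathrm iy)|\big)$$

form a subspace of $C_0(\mathbb R)\oplus C_0(\mathbb R)$, which we equip with the maximum norm. By (7), the linear functional $F_\varphi(\xi)-F_\varphi(0)$ has norm at most $\gamma$ on this subspace. The Hahn–Banach and Riesz theorems represent it by measures $\alpha,\beta$ with $\|\alpha\|+\|\beta\|\le\gamma$. The elementary bound

$$u\Delta-\kappa|u|^{3/2}\le|\Delta|^3/\kappa^2\qquad(u,\Delta\in\mathbb R) \tag{8}$$

justifies Fubini's theorem, so the two sides of (5) have the same integral against every $\varphi$. Both sides are continuous, and (5) follows. □

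The next lemma builds a random weight $S$ of mean one and a statistic $T$ that is almost $S$ times the unknown value.

**Lemma 2.** *Let $W\in[-\infty,\infty)$ be a random variable that is bounded above and satisfies $0<\mathbb E[e^{uW};W>-\infty]<\infty$ for all real $u$. Let $\tau(t)=e^t$; if $W$ is bounded, $\tau(t)=t$ is also allowed. Put $Z_1=t_1+W_1$ and $Z_2=t_2+W_2$, where $W_1,W_2$ are independent copies of $W$. For any $K,\varepsilon>0$ there are $\delta>0$ and real Borel functions $S,T$ of $(Z_1,Z_2)$, not depending on $(t_1,t_2)$, with the following properties.*

*(i) For all real $t_1,t_2$, we have $\mathbb ES=1$ and $\mathbb ET=\tau(t_1)$. The quantity $\mathbb E|S|+\mathbb E|T|$ is locally bounded in $(t_1,t_2)$.*

*(ii) If $|t_1|\le K$ and $|t_1-t_2|\le\delta$, then $\mathbb E|S|\le1+\varepsilon$ and $\mathbb E|T-\tau(t_1)S|\le\varepsilon$.*

**Proof.** Subtracting a known constant from $Z_1$ and $Z_2$, we may assume that $\operatorname{ess\,sup}W=0$. Put $\Delta=t_1-t_2$ and $M(z)=\mathbb E[e^{zW};W>-\infty]$. For $z\in\mathbb C$ define

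$$P_z=e^{z(Z_1-Z_2)},\qquad A(z)=M(z)M(-z),$$

and

$$\begin{aligned}Q_z&=e^{Z_1}P_z,&B(z)&=M(z+1)M(-z),&&\text{if }\tau(t)=e^t,\\ Q_z&=\big(M(z)Z_1-M'(z)\big)P_z,&B(z)&=M(z)^2M(-z),&&\text{if }\tau(t)=t.\end{aligned}$$

We set $P_z=Q_z=0$ when $Z_1$ or $Z_2$ equals $-\infty$. Direct computation gives

$$\mathbb EP_z=e^{z\Delta}A(z),\qquad\mathbb EQ_z=\tau(t_1)e^{z\Delta}B(z). \tag{9}$$

For real $u$, put $\bar P_u=P_u/A(u)\ge0$ and $\bar Q_u=Q_u/B(u)$. Let $\mathbb E_u$ refer to the tilted law of $W$, which has density $e^{uW}\mathbf 1\{W>-\infty\}/M(u)$ with respect to the original law. In the two cases, $\bar Q_u$ equals $\bar P_ue^{Z_1}/\mathbb E_ue^W$ and $\bar P_u(Z_1-\mathbb E_uW)$, respectively. Hence

$$\mathbb E|\bar Q_u-\tau(t_1)\bar P_u|=\tau'(t_1)\,\sigma(u)\,e^{u\Delta}, \tag{10}$$

where $\sigma(u)$ is $\mathbb E_u|e^W/\mathbb E_ue^W-1|$ and $\mathbb E_u|W-\mathbb E_uW|$, respectively.

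In both cases $\sigma$ is bounded on $\mathbb R$. For $u,\epsilon>0$, the tilted probability of $\{W<-2\epsilon\}$ is at most $e^{-u\epsilon}/\mathbb P[W\ge-\epsilon]$. Thus $\sigma(u)\to0$ as $u\to+\infty$. By (10) and the definitions, there is a constant $C=C(K)$ such that, for $|t_1|\le K$ and all real $t_2,u,y$,

$$|\tau(t_1)|\le C,\quad\tau'(t_1)\le C,\quad\mathbb E|\bar Q_u|\le Ce^{u\Delta},\quad|Q_{\mathrm iy}|\le C\ \text{a.s.} \tag{11}$$

Choose $\xi>0$ and $\gamma\in(0,1)$ with $3\gamma\le\varepsilon$ and $2C\sigma(\xi)+4C\gamma\le\varepsilon$.

The function $G(z)=M(z)^3M(z+1)$ satisfies the hypotheses of Lemma 1, since each of its four factors does. Moreover $|G(\mathrm iy)|\le\min(|A(\mathrm iy)|,|B(\mathrm iy)|)$. Take $\kappa,\alpha,\beta$ from Lemma 1 and define, with $0/0=0$,

$$S=\bar P_\xi-\operatorname{Re}\Big[\int\bar P_u\,e^{-\kappa|u|^{3/2}}\alpha(du)+\int P_{\mathrm iy}\frac{|G(\mathrm iy)|}{A(\mathrm iy)}\beta(dy)\Big],$$

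$$T=\bar Q_\xi-\operatorname{Re}\Big[\int\bar Q_u\,e^{-\kappa|u|^{3/2}}\alpha(du)+\int Q_{\mathrm iy}\frac{|G(\mathrm iy)|}{B(\mathrm iy)}\beta(dy)\Big].$$

By Tonelli's theorem, (8) and (11), the integrals converge absolutely almost surely, and

$$\mathbb E|S-\bar P_\xi|\le\gamma e^{|\Delta|^3/\kappa^2},\qquad\mathbb E|T-\bar Q_\xi|\le C\gamma e^{|\Delta|^3/\kappa^2}. \tag{12}$$

The same bounds hold for $|t_1|\le K'$, with any $K'$, once $C$ is replaced by $C(K')$. This proves local boundedness. Fubini's theorem, (9) and (5) then give, for all $t_1,t_2$,

$$\mathbb ES=e^{\xi\Delta}-(e^{\xi\Delta}-1)=1,\qquad\mathbb ET=\tau(t_1).$$

Finally, choose $\delta$ so that $e^{\xi\delta}\le1+\gamma$ and $e^{\delta^3/\kappa^2}\le2$. Under the conditions of (ii), relations (10)–(12) yield $\mathbb E|S|\le1+3\gamma$ and $\mathbb E|T-\tau(t_1)S|\le2C\sigma(\xi)+4C\gamma$. □

The third lemma places one such pair of observations at each node of a finite difference. Put $\varepsilon_j=2^{-j-4}$.

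**Lemma 3.** *Assume H1–H4. For each $j\ge1$ there are statistics $S_j(x),T_j(x)$, Borel in $x\in D$ and in $2N$ observations, with the following properties.*

*(i) For every $r\in\mathcal R$ and $x\in D$, both statistics are integrable and $\mathbb ES_j(x)=1$.*

*(ii) For every $r\in\mathcal R_j$ and $x\in D$,*

$$\mathbb E|S_j(x)|\le1+\varepsilon_j,\qquad\mathbb E|T_j(x)-\partial^m r(x)S_j(x)|\le\varepsilon_j.$$

*(iii) Outside an event of probability at most $\varepsilon_j$, we have $S_j(x)=T_j(x)=0$ for all $x\in D$.*

**Proof.** We use three small positive numbers $\rho,\varepsilon,\eta$, which are fixed at the end, with $|m|\rho\le1/2$. Put $\rho_l=\rho$ if $x_l\le1/2$ and $\rho_l=-\rho$ otherwise. For the $N$ multi-indices $0\le k\le m$ define

$$x^k=x+(k_1\rho_1,\dots,k_d\rho_d)\in D,\qquad w_k=\prod_{l=1}^d\rho_l^{-m_l}(-1)^{m_l-k_l}\binom{m_l}{k_l}.$$

Then $\Gamma:=\sum_k|w_k|=(2/\rho)^{|m|}$. By repeated use of the fundamental theorem of calculus, $\sum_kw_kr(x^k)$ is a weighted average of $\partial^m r$ over points of $D$ within distance $|m|\rho$ of $x$.

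Arrange the observations in $N$ pairs indexed by $k$, and denote the design points of pair $k$ by $X_{k1},X_{k2}$. Let $I_k=\{y\in D:\|y-x^k\|\le\eta\}$ and

$$J=\prod_k\frac{\mathbf 1\{X_{k1},X_{k2}\in I_k\}}{\big(\int_{I_k}h\big)^2}.$$

Thus $J\ge0$ and $\mathbb EJ=1$. By H3 we observe

$$Z_i=\ln\big(Y_i-g(X_i)\big)^2=\ln r(X_i)+\ln U_i^2.$$

By H2 and H4, Lemma 2 applies to $W=\ln U^2$ with $\tau(t)=e^t$, $K=j$ and tolerance $\varepsilon$. Let $\delta$ be the resulting constant, and let $S^k,T^k$ be the resulting statistics of pair $k$. Define

$$S_j(x)=J\prod_kS^k,\qquad T_j(x)=J\sum_kw_kT^k\prod_{k'\ne k}S^{k'}.$$

Given the design, the pairs are independent. On $\{J>0\}$, all values $\ln r(X_{k1}),\ln r(X_{k2})$ lie in the compact set $\ln r(D)$. Lemma 2(i) therefore proves (i).

Now let $r\in\mathcal R_j$. On $\{J>0\}$ we have $|\ln r(X_{k1})|\le j$ and $|\ln r(X_{k1})-\ln r(X_{k2})|\le j^2(2\eta)^{1/j}$. We require the last quantity to be at most $\delta$, so that Lemma 2(ii) applies to each pair. Write

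$$\begin{aligned}T_j(x)-\partial^m r(x)S_j(x)={}&J\sum_kw_k\big(T^k-r(X_{k1})S^k\big)\prod_{k'\ne k}S^{k'}\\&+\Big(\sum_kw_kr(X_{k1})-\partial^m r(x)\Big)S_j(x).\end{aligned}$$

Conditioning on the design gives $\mathbb E|S_j(x)|\le(1+\varepsilon)^N$ and

$$\mathbb E|T_j(x)-\partial^m r(x)S_j(x)|\le(1+\varepsilon)^N\Big(\Gamma\varepsilon+j(|m|\rho)^{1/j}+\Gamma j\eta^{1/j}\Big). \tag{13}$$

If $J>0$ for some $x$, then $\|X_{01}-X_{02}\|\le2\eta$. This event has probability at most $c_2(4\eta)^d$. Choosing first $\rho$, then $\varepsilon$, and then $\eta$ small enough proves (ii) and (iii). None of these choices depends on $x$ or $r$. □

## 4. Main Theorems

We begin with the existence results and then turn to their limits.

**Theorem 1.** *Assume H1–H4, let $n\ge4N$ and $r\in\mathcal R$, and suppose that $\hat\theta_n(x)$ is integrable for each $x\in D$. The estimator (4) has the following properties.*

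*(i) For every $x\in D$, it is integrable and $\mathbb E\tilde\theta_n(x)=\partial^m r(x)$.*

*(ii) If $r\in\mathcal R_L$ and $n\ge L$, then for every $x\in D$,*

$$\mathbb E|\tilde\theta_n(x)-\partial^m r(x)|\le(2+2^{-n})\,\mathbb E|\hat\theta_n(x)-\partial^m r(x)|+2^{-n}.$$

*(iii) Outside an event of probability at most $2^{-n}$, we have $\tilde\theta_n=\hat\theta_n$ on all of $D$. Almost surely, this equality holds for all large $n$.*

**Remark 1.** The constant $2$ cannot be lowered for any construction that satisfies (i) and (iii). Take $\hat\theta_n=0$ and $\theta=\partial^m r(x)>0$. Unbiasedness gives $\mathbb E|\tilde\theta_n(x)-\theta|=2\mathbb E(\theta-\tilde\theta_n(x))_+\ge2(1-2^{-n})\theta$.

**Remark 2.** No bound on the variance is asserted, so there is no conflict with [10–12]. The bias is cancelled by large values taken on a rare event. Theorem 1 shows that these values need not change the order of the mean absolute error.

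**Proof.** Fix $x\in D$, drop it from the notation, and put

$$\theta=\partial^m r(x),\qquad\Xi_j=S_jT'_{j+1}-T_jS'_{j+1}.$$

Let $L$ be such that $r\in\mathcal R_L$.

*Proof of (i).* The two blocks are independent. By Lemma 3(i), every $\Xi_j$ is integrable and $\mathbb E\Xi_j=\mathbb ET_{j+1}-\mathbb ET_j$. We also have

$$\Xi_j=S_j(T'_{j+1}-\theta S'_{j+1})-(T_j-\theta S_j)S'_{j+1}.$$

For $j\ge L$, Lemma 3(ii) therefore gives

$$\mathbb E|\Xi_j|\le(1+\varepsilon_j)\varepsilon_{j+1}+\varepsilon_j(1+\varepsilon_{j+1})\le2\varepsilon_j,\qquad|\mathbb ET_j-\theta|\le\varepsilon_j. \tag{14}$$

So the series in (4) converges absolutely, almost surely and in $L^1$, and its mean telescopes to $\theta-\mathbb ET_n$. The term $(1-S_n)\hat\theta_n$ has mean zero by independence. Hence $\mathbb E\tilde\theta_n=\theta$.

*Proof of (ii).* From (4),

$$\tilde\theta_n-\theta=(1-S_n)(\hat\theta_n-\theta)+(T_n-\theta S_n)+\sum_{j\ge n}\Xi_j.$$

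By independence, Lemma 3(ii) and (14), its $L^1$ norm is at most $(2+\varepsilon_n)\mathbb E|\hat\theta_n-\theta|+5\varepsilon_n$. It remains to note that $5\varepsilon_n\le2^{-n}$.

*Proof of (iii).* Every term of $\tilde\theta_n-\hat\theta_n$ has a factor $S_j$ or $T_j$ with $j\ge n$. By Lemma 3(iii), these factors all vanish on $D$ outside an event of probability at most $\sum_{j\ge n}\varepsilon_j\le2^{-n}$. The Borel–Cantelli lemma gives the last assertion. □

**Corollary 1.** *Assume H1–H4, $r\in\mathcal R$, and the conditions stated before (2). Take $\hat\theta_n=\hat\theta^{\,w}_{n-4N}$. Then $\tilde\theta_n$ is unbiased at every point of $D$ and satisfies (2) and (3) on $D$ as $n\to\infty$. In particular, the level $2^{j_*}\asymp(n/\ln n)^{1/(2s+2|m|+d)}$ gives*

$$\sup_{x\in D}|\tilde\theta_n(x)-\partial^m r(x)|=O_{a.s.}\Big((\ln n/n)^{s/(2s+2|m|+d)}\Big),$$

*and the level $2^{j_*}\asymp n^{1/(2s+2|m|+d)}$ gives mean absolute error $O(n^{-s/(2s+2|m|+d)})$ uniformly in $x\in D$.*

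**Proof.** The wavelet estimator is bounded for each $n$. Combine Theorem 1 with (2) and (3). □

When the roles of $f$ and $g$ are exchanged, H4 is no longer needed. The next result covers ordinary nonparametric regression, $f\equiv1$, with any known bounded error law.

**Theorem 2.** *Assume H1 and H2, and let $f$ be known, continuous and positive on $D$. Then $S_j,T_j$ can be chosen so that the conclusions of Theorem 1 hold with $r,\mathcal R,\mathcal R_L$ replaced by $g,\mathcal H,\mathcal H_L$.*

**Proof.** We modify the proof of Lemma 3. For $X_i\in D$ use

$$Z_i=Y_i/f(X_i)=g(X_i)/f(X_i)+U_i.$$

Apply Lemma 2 with $W=U$, $\tau(t)=t$ and $K=j/\min_Df$, and replace $T^k$ by $f(X_{k1})T^k$. The family $\{g/f:g\in\mathcal H_j\}$ is uniformly equicontinuous on $D$. Hence a small $\eta$ again ensures $|t_1-t_2|\le\delta$ for every pair on $\{J>0\}$.

The conditional $L^1$ norm of $f(X_{k1})T^k-g(X_{k1})S^k$ is then at most $\varepsilon\max_Df$. So (13) holds for $g$, with $\Gamma\varepsilon$ multiplied by $\max_Df$, and all three parts of Lemma 3 follow. The proof of Theorem 1 uses nothing else. □

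The negative results already hold for very smooth functions close to a constant. Fix any integer $k_0\ge0$ and any $\epsilon_0\in(0,1)$. Let $\mathcal N\subset\mathcal R$ be the set of $C^\infty$ functions on $[a,b]^d$ with $\|r-1\|_{C^{k_0}}<\epsilon_0$.

**Theorem 3.** *Assume H1 and H3, let $f=\sqrt r$, and fix $n$, $m$ and $x_0\in D$. In each of the following cases, no estimator is unbiased for $\partial^m r(x_0)$ for all $r\in\mathcal N$.*

*(i) The error has a known density $p$ such that, for some $\nu>0$, both functions $u\mapsto u^{1-\nu}p(\pm u)$ are nonincreasing on $(0,\infty)$.*

*(ii) The error is symmetric, and $\ln U^2$ has a known nondegenerate normal law.*

*(iii) Unbiasedness is also required for all design densities within uniform distance $\epsilon_0$ of $h$.*

*(iv) Unbiasedness is also required for all error laws $(1-q)\mathbb P_U+q\,\mathrm{Unif}[-\sqrt3,\sqrt3]$ with $0\le q<\epsilon_0$.*

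**Remark 3.** Case (i) with $\nu=1$ covers every density that is unimodal about zero, including the uniform and normal densities. The uniform law shows that H4 cannot be dropped from Theorem 1. The law in (ii) satisfies H4, so boundedness cannot be dropped either. Cases (iii) and (iv) use the polynomial argument of [8].

**Proof.** Suppose that $\hat\theta$ is unbiased. Fix a smooth function $\phi$ supported in $\{\|x\|<1\}$ and equal to $x^m$ near $0$. For $0<\rho\le1/4$ put $\omega(x)=\phi((x-x_0)/\rho)$. For $\zeta\in\mathbb C$,

$$\Lambda(\zeta):=\partial^m(e^{\zeta\omega}-1)(x_0)=\begin{cases}\zeta\,m!\,\rho^{-|m|},&m\ne0,\\ e^\zeta-1,&m=0.\end{cases}$$

Thus $\Lambda(\zeta)\ge\zeta$ for $\zeta>0$, and $|\Lambda(\mathrm i)|\ge1/2$. Let $\Omega_\rho$ be the event that some $X_i$ lies within distance $\rho$ of $x_0$. Its probability tends to zero with $\rho$. Below, $C$ denotes constants that do not depend on $\rho$ or $\zeta$.

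*Proof of (i).* We use the representation of Olshen and Savage [19]. The law of $U$ is that of $Ve^{-E/2}$, where $E$ is exponential with rate $\lambda=\nu/2$ and independent of $V$. Explicitly, the law of $\pm V$ on $(0,\infty)$ is $-\nu^{-1}v^\nu\,d[v^{1-\nu}p(\pm v)]$. Then

$$Y_i=g(X_i)+V_ie^{Z_i/2},\qquad Z_i=\ln r(X_i)-E_i.$$

Integrating out the $V_i$, we may assume that $\hat\theta$ is a function of $(X_i,Z_i)_{i\le n}$.

Choose $t_0>0$ such that the constant $e^{2t_0}$ lies in $\mathcal N$, and let $\bar{\mathbb E}$ refer to $r\equiv e^{2t_0}$. Given $\rho$, take $\zeta>0$ so small that $\zeta\|\phi\|_\infty\le t_0$ and $e^{t+\zeta\omega}\in\mathcal N$ for all $t\in[0,t_0]$. The likelihood ratio of $r=e^{t+\zeta\omega}$ with respect to $r\equiv e^{2t_0}$ is

$$\ell_{t,\zeta}=\exp\Big\{\lambda\sum_i\big(2t_0-t-\zeta\omega(X_i)\big)\Big\}\,\mathbf 1\Big\{t\ge\max_i\big(Z_i-\zeta\omega(X_i)\big)\Big\}.$$

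Compare this with $\ell_{t,0}$. The exponential factors are bounded and differ by at most $C\zeta$. The indicators differ only for $t$ in an interval of length at most $\zeta\|\phi\|_\infty$. Outside $\Omega_\rho$ the two ratios coincide. Consequently

$$\int_0^{t_0}|\ell_{t,\zeta}-\ell_{t,0}|\,dt\le C\zeta\,\mathbf 1_{\Omega_\rho}.$$

Unbiasedness gives $\bar{\mathbb E}[\hat\theta(\ell_{t,\zeta}-\ell_{t,0})]=e^t\Lambda(\zeta)\ge\zeta$. Integrating over $t$ and dividing by $\zeta$, we obtain $t_0\le C\,\bar{\mathbb E}[|\hat\theta|\mathbf 1_{\Omega_\rho}]$. The right side tends to zero with $\rho$, which is a contradiction.

*Proof of (ii).* Integrate out the signs of the errors. Then $\hat\theta$ is a function of the $X_i$ and of $Z_i=\ln r(X_i)+W_i$, where, after centring, $W_i$ is normal with mean zero and variance $\sigma^2$. Let $\mathbb E_1$ refer to $r\equiv1$. The likelihood ratio of $r=e^{\zeta\omega}$ is

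$$\ell_\zeta=\exp\Big\{\frac\zeta{\sigma^2}\sum_i\omega(X_i)Z_i-\frac{\zeta^2}{2\sigma^2}\sum_i\omega(X_i)^2\Big\}.$$

For small $\zeta_0>0$ we have $\mathbb E_1[|\hat\theta|\ell_{\pm\zeta_0}]<\infty$. Since $\sum_i\omega(X_i)^2\le C$, dominated convergence shows that $\zeta\mapsto\mathbb E_1[\hat\theta(\ell_\zeta-1)]$ is holomorphic in the strip $|\operatorname{Re}\zeta|<\zeta_0$. It equals $\Lambda(\zeta)$ for small real $\zeta$, and hence at $\zeta=\mathrm i$. But $|\ell_{\mathrm i}-1|\le C\mathbf 1_{\Omega_\rho}$. Therefore $1/2\le C\,\mathbb E_1[|\hat\theta|\mathbf 1_{\Omega_\rho}]$, which fails for small $\rho$.

*Proof of (iii).* Take $\rho=1/4$, $I=\{x:\|x-x_0\|\le\rho\}$ and $q_0=\mathbb P[X\in I]\in(0,1)$. For $q\in[0,1]$ let

$$h_q=\frac q{q_0}\,h\mathbf 1_I+\frac{1-q}{1-q_0}\,h\mathbf 1_{I^c}.$$

Fix $r\in\mathcal N$. Since $h_q\le Ch$, the mean of $\hat\theta$ under $h_q$ is finite, and it is a polynomial in $q$. This polynomial equals $\partial^m r(x_0)$ near $q_0$, and hence at $q=0$. Under $h_0$, however, the functions $1$ and $e^{\zeta\omega}$ give the same law of the sample. For small $\zeta>0$ both lie in $\mathcal N$, and their targets differ by $\Lambda(\zeta)>0$.

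*Proof of (iv).* Integrability for one $q\in(0,1)$ implies integrability for all $q\in[0,1]$, and the mean of $\hat\theta$ is again a polynomial in $q$. Thus $\hat\theta$ is unbiased at $q=1$. This contradicts (i) for the uniform law. □

**Corollary 2.** *Assume H1–H3. Suppose that $U$ is symmetric and that $\ln|U|$ has a log-concave density. For $x_0\in D$, an estimator of $\partial^m r(x_0)$ that is unbiased on $\mathcal R$ exists for some sample size if and only if $\mathbb E|U|^{-k}<\infty$ for all $k$. In that case $4N$ observations suffice.*

**Proof.** Sufficiency is Theorem 1(i). For necessity, write the density of $\ln|U|$ as $e^\psi$ with $\psi$ concave, and suppose that some negative moment is infinite. Then the support of $\ln|U|$ is unbounded below, and the limiting slope $\nu$ of $\psi$ at $-\infty$ is finite. It is positive because $e^\psi$ is integrable. By concavity, $\psi(t)-\nu t$ is nonincreasing. So is $u^{1-\nu}p(\pm u)=\frac12e^{\psi(\ln u)-\nu\ln u}$, and Theorem 3(i) applies. □

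For example, consider densities on a symmetric interval whose length is chosen to give variance one. If the density is proportional to $|u|^k$, no unbiased estimator exists, however large $k$ is. If it is proportional to $e^{-1/|u|}$, four observations give an unbiased estimator of $r(x)$ in every dimension.

## 5. Conclusions

Under H1–H4, exact unbiasedness is compatible with the convergence rates of [1] on any cube where the variance function is positive and has the stated Hölder regularity. It costs a fixed number of observations and, asymptotically, at most a factor two in mean absolute error. For the mean function with known design and scale, a known bounded error law is enough. For the variance function, the behaviour of the errors near zero also matters, and it decides the question within the class of Corollary 2.

Some problems remain open. We have not classified all bounded error laws; the arcsine law, for instance, satisfies neither H4 nor the condition of Theorem 3(i). The sample size $4N$ is not claimed to be minimal. Finally, the measures in Lemma 1 come from the Hahn–Banach theorem, so (4) establishes existence and is not offered as a practical algorithm.
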